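# Exact Upper Limits of Relative Pareto Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relative Pareto efficient sets in a Banach space when both the feasible set and the ordering cone are perturbed. For a cone with nonempty relative interior and finite codimension $k$, we determine exactly which points are limits of relative Pareto efficient points under a set convergence of order $k$. The answer is a cohomological condition. The order $k$ cannot be lowered, and our assumption on the perturbed cones is necessary. The case $k=0$ already implies the upper convergence theorems of Tuyen [20, Theorems 2.6 and 2.10]. We also treat convergence of higher order and convex perturbations. For closed pointed cones of finite codimension, we prove full convergence for generic continuous objectives on a compact space.

*2020 Mathematics Subject Classification.* 49K40, 90C29, 90C31, 55S36.

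*Key words and phrases.* Stability, Relative Pareto efficiency, Kuratowski–Painlevé convergence, Nonsolid cone, Stable intersection.

## 1. Introduction

A basic stability question in vector optimization is whether limits of efficient points of perturbed problems are efficient for the original problem. Continuity of efficient point multifunctions was studied by Penot and Sterna-Karwat [17] and by Bednarczuk [2]. Convergence of efficient sets was studied by Luc, Lucchetti and Malivert [13] and, for convex sets, by Lucchetti and Miglierina [14] and Miglierina and Molho [16]. Upper convergence is usually obtained for weakly efficient points, which requires a cone with interior points; the recent work of Han [10] is also in this setting. For other cones one can use relative Pareto efficiency (see [1]). Geoffroy, Marcelin and Nedelcheva [9] examined relaxed minimizers by means of a special topology on the ordered space.

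The result closest to ours is due to Tuyen [20, Theorem 2.6]. He proved that $A_n\xrightarrow{K}A$ and
$$\operatorname{Limsup}(Z\setminus C_n)\subset Z\setminus\operatorname{ri}C\tag{1.1}$$
imply
$$\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C_n)\subset\operatorname{ReMin}(A\mid C).\tag{1.2}$$
However, (1.1) places a fixed ball inside $C_n$ for all large $n$. When $\operatorname{int}C=\emptyset$, it therefore excludes even the constant sequence $C_n=C$.

This paper removes that restriction for cones $C$ of finite codimension $k$. We replace (1.1) by a weaker condition (H), which in finite dimensions is just $C\subset\operatorname{Liminf}C_n$. We ask that $A_n$ converge to $A$ with *order $k$*. This is Kuratowski–Painlevé convergence if $k=0$ or if the sets $A_n$ are convex. Our main result, Theorem 2.12, gives
$$\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C_n)\subset\operatorname{TMin}(A\mid C),$$
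where the set of *topologically efficient* points on the right is defined by a cohomological condition on $A$ and $C$ alone. Every point of this set is attained by some such perturbation. With order $k-1$, every point of $A$ is attained. If (H) fails, so does the inclusion for some compact $A$. In particular, we obtain a necessary and sufficient condition on $A$ for (1.2) to hold under all these perturbations.

The topological tools are classical. The link between stable zeros and extensions of maps into spheres comes from dimension theory [11], and Franek and Krčál [8] used it to study robust solvability of equations and inequalities. Convergence of order $k$ is modelled on Borsuk's metric of continuity [3] and Whyburn's regular convergence [21].

Section 2 proves the main theorem. Section 3 shows that the gain from higher orders is decided by the homotopy groups of $S^{k-1}$. It also finds the exact upper limit for convex sets, including infinite codimension under Attouch–Wets convergence. Section 4 deals with lower and full convergence.

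## 2. Upper limits of relative Pareto efficient sets

Let $Z$ be a real Banach space with closed unit ball $\mathbb B$. For a subspace $Y$ put $\mathbb B_Y=\mathbb B\cap Y$. We write $\operatorname{Limsup}$, $\operatorname{Liminf}$ and $\xrightarrow{K}$ for Kuratowski–Painlevé limits and convergence, and $e(A,A')=\sup_{a\in A}d(a,A')$. All maps are continuous, and $\|f\|$ is the supremum norm.

A *cone* is a convex cone $C\ni0$ such that $\operatorname{ri}C\ne\emptyset$ and $0\notin\operatorname{ri}C$. Here $\operatorname{ri}C$ is the interior of $C$ in its closed linear span. The last requirement only excludes subspaces, for which no point is relatively efficient. We often use $\operatorname{cl}C+\operatorname{ri}C\subset\operatorname{ri}C$ and $C\subset\operatorname{cl}\operatorname{ri}C$. Put
$$\operatorname{Min}(A\mid C)=\{x\in A: A\cap(x-C)=\{x\}\},$$
$$\operatorname{ReMin}(A\mid C)=\{x\in A: A\cap(x-\operatorname{ri}C)=\emptyset\}.$$

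Throughout, $A\subset Z$ is nonempty and closed, $C$ and $C_n$ are cones, $L$ is the closed span of $C$, and $k=\dim Z/L$ is the *codimension* of $C$. If $k<\infty$, we fix a decomposition $Z=L\oplus M$, with projections $P$ onto $L$ and $Q$ onto $M$.

**Definition 2.1.** Let $p\in\{0,1,\dots,\infty\}$. A *$p$-test in $A$* is a map $f\colon X\to A$, where $X$ is a compact Hausdorff space of covering dimension at most $p$. We say that $A_n$ *converges to $A$ with order $p$* if $\operatorname{Limsup}A_n\subset A$ and, for every $p$-test $f$, there are maps $f_n\colon X\to A_n$, defined for large $n$, with $\|f_n-f\|\to0$.

One-point tests show that this implies $A_n\xrightarrow{K}A$.

We shall use *nerve approximations*. Given a $p$-test $f$ and $\delta>0$, take a finite open cover of $X$ of multiplicity at most $p+1$ by nonempty sets $U_i$ with $\operatorname{diam}f(U_i)<\delta/2$. Let $N$ be its nerve, and let $u\colon X\to N$ be given by a subordinate partition of unity. Let $v\colon N\to Z$ be affine on simplices and send the $i$th vertex into $f(U_i)$. Then
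$$\dim N\le p,\qquad\|vu-f\|<\delta,\qquad\operatorname{diam}v(\sigma)<\delta\ \text{ for each simplex }\sigma.\tag{2.1}$$

**Proposition 2.2.** *If $A_n\xrightarrow{K}A$, then the convergence has order $0$. It has order $\infty$ if the sets $A_n$ are convex, or if there are maps $A\to A_n$ tending to the identity uniformly on compact sets.*

*Proof.* The last case follows by composition. For the others, take a nerve approximation of a test $f$. For large $n$, each vertex image can be moved by less than $\delta$ into $A_n$. Extend affinely to obtain $v_n\colon N\to Z$. If $\dim N=0$ or $A_n$ is convex, then $v_nu$ maps into $A_n$, and $\|v_nu-f\|<2\delta$. Since $\delta$ is arbitrary, the claim follows. □

Below, $H^k$ is integral Alexander–Spanier cohomology, which agrees with Čech cohomology on compact pairs. Recall that $H^k(M,M\setminus\{0\})\cong\mathbb Z$.

**Definition 2.3.** Let $k<\infty$ and $x\in A$. Consider the open set $\Omega_x=x-\operatorname{ri}C+M$ and the map $Q_x(z)=Q(x-z)$. We call $x$ *linked* if there are compact sets $K_0\subset K\subset A\cap\Omega_x$, with $K_0\cap(x+L)=\emptyset$, such that
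$$Q_x^*\colon H^k(M,M\setminus\{0\})\to H^k(K,K_0)$$
is nonzero. The other points of $A$ are called *topologically efficient*. They form the set $\operatorname{TMin}(A\mid C)$.

*Remark 2.4.* (a) If $Q_x^*\neq0$, then $Q_x$ vanishes somewhere on $K$, so $K$ meets $x-\operatorname{ri}C$. Hence $\operatorname{ReMin}(A\mid C)\subset\operatorname{TMin}(A\mid C)$. For $k=0$ the two sets are equal, since we may take $K$ to be a point and $K_0=\emptyset$.

(b) The point $x$ is linked if $A\cap\Omega_x$ contains a $k$-disc whose boundary is mapped by $Q_x$ into $M\setminus\{0\}$ with nonzero degree.

Our assumption on the cones is the following.

> **(H)** $C\subset\operatorname{Liminf}C_n$, and there is a compact set $W\subset Z$ such that $\mathbb B\subset C_n+W$ for all large $n$.

The second half is a uniform version of the compactly epi-Lipschitz property of [4]. It is automatic if $\dim Z<\infty$. Condition (1.1) says that each $c\in\operatorname{ri}C$ has a neighborhood $c+r\mathbb B$ lying in $C_n$ for all large $n$. It therefore implies (H), with $W=\{-c/r\}$.

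**Lemma 2.5.** *Let $k<\infty$. Then* (H) *holds if and only if, for each $c\in\operatorname{ri}C$ and $\varepsilon>0$, there are a neighborhood $V$ of $c$ in $L$ and an index $n_0$ such that*
$$(y+\varepsilon\mathbb B_M)\cap\operatorname{ri}C_n\ne\emptyset\qquad(y\in V,\ n\ge n_0).\tag{2.2}$$
*In particular,* (H) *holds for $C_n=C$.*

*Proof.* ($\Leftarrow$) The closed set $\operatorname{Liminf}C_n$ contains $\operatorname{ri}C$, hence $C$. Take $\varepsilon=1$ and $t>0$ with $c+t^{-1}P\mathbb B\subset V$. For $n\ge n_0$ we get $\mathbb B\subset C_n-tc+(t+\|Q\|)\mathbb B_M$.

($\Rightarrow$) Otherwise there are $c\in\operatorname{ri}C$, $\varepsilon>0$ and, along a subsequence, points $c_n\in L$ with
$$c_n\to c,\qquad(c_n+\varepsilon\mathbb B_M)\cap\operatorname{ri}C_n=\emptyset.\tag{2.3}$$
Let $L_n$ be the closed span of $C_n$, and let $G_n=\{w\in\operatorname{ri}C_n:\|Qw\|<\varepsilon\}$. The subspace $PL_n=L\cap(L_n+M)$ is closed. If it equals $L$, then $PG_n$ is a nonempty open convex subset of $L$ missing $c_n$, and we separate the two. If not, we take a functional vanishing on $PL_n$ and nonpositive at $c_n$. In both cases, by density of $\operatorname{ri}C_n$ in $C_n$, we obtain $\lambda_n\in L^*$ of norm one with
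$$\lambda_n(c_n)\le\lambda_n(Pw)\qquad(w\in C_n,\ \|Qw\|<\varepsilon).\tag{2.4}$$

Since $C\subset\operatorname{Liminf}C_n$, every weak\* cluster point $\lambda$ of $(\lambda_n)$ satisfies $\lambda(c)\le\lambda(y)$ for all $y\in C$. As $c\in\operatorname{ri}C$, this forces $\lambda=0$. Thus $\lambda_n\to0$ weak\*, and hence uniformly on compact sets.

Choose $z_n\in\mathbb B_L$ with $\lambda_n(z_n)\le-1/2$. For large $n$ write $z_n=w_n+y_n$, with $w_n\in C_n$ and $y_n\in W$. The vectors $Qw_n=-Qy_n$ are bounded, so (2.4) applies to $tw_n$ for some fixed $t>0$. This gives
$$\lambda_n(c_n)\le t\lambda_n(z_n-Py_n)\le-t/2+o(1),$$
whereas $\lambda_n(c_n)\to0$. □

**Definition 2.6.** A map $f$ from a compact Hausdorff space $X$ to $Z$ *stably meets* a set $S$ if there is $\varepsilon>0$ such that every map $g\colon X\to Z$ with $\|g-f\|<\varepsilon$ takes a value in $S$. We put
$$E_p(A\mid C)=\{x\in A:\text{no $p$-test in $A$ stably meets }x-\operatorname{ri}C\}.$$

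These sets decrease with $p$ and contain $\operatorname{ReMin}(A\mid C)$.

**Lemma 2.7.** *Let $k<\infty$ and assume* (H). *Suppose that $f\colon X\to Z$ stably meets $x-\operatorname{ri}C$, that $\|f_n-f\|\to0$, and that $x_n\to x$. Then $f_n(X)$ meets $x_n-\operatorname{ri}C_n$ for all large $n$.*

*Proof.* Put $h=x-f$ and $h_n=x_n-f_n$. There is $\varepsilon>0$ such that every map at distance less than $4\varepsilon$ from $h$ takes a value in $\operatorname{ri}C$. Fix $b\in\operatorname{ri}C$ with $\|b\|<\varepsilon$. The set $T=Ph(X)\cap(b+\operatorname{cl}C)$ is a compact subset of $\operatorname{ri}C$. It is nonempty because $h-b$ takes a value in $\operatorname{ri}C$. By compactness, (2.2) holds with $\varepsilon/2$ for some $n_0$ and some open set $V$ with $T\subset V\subset L$.

Let $n\ge n_0$, and define $L_n$ and $G_n$ as in the preceding proof. The operator $P\colon L_n\to L$ is onto, since its range contains $V$. Its kernel is finite dimensional, so it has a bounded linear right inverse $J_n$. For $y_0\in V$ choose $w_0\in G_n$ with $Pw_0=y_0$. Near $y_0$, the map $y\mapsto w_0+J_n(y-y_0)$ is a right inverse of $P$ with values in $G_n$. Since $G_n$ is convex, a partition of unity gives such a right inverse on all of $V$.

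Multiply its $M$-component by a fixed cutoff function supported in $V$ and equal to one on an open set $V'\supset T$. We obtain maps $s_n\colon L\to\varepsilon\mathbb B_M$ with
$$y+s_n(y)\in\operatorname{ri}C_n\qquad(y\in V').$$

By compactness of $Ph(X)$ and uniform convergence, $Ph_n(X)\cap(b+\operatorname{cl}C)\subset V'$ for large $n$. Also, for large $n$, the map $h_n-s_nPh_n-b$ is at distance less than $4\varepsilon$ from $h$. It therefore takes a value in $\operatorname{ri}C$, say at $\xi$. For $y=Ph_n(\xi)$ this means that $y\in b+\operatorname{ri}C$ and $Qh_n(\xi)=s_n(y)$. Hence $y\in V'$ and $h_n(\xi)=y+s_n(y)\in\operatorname{ri}C_n$. □

The next lemma removes an unstable intersection with a margin that does not depend on the map.

**Lemma 2.8.** *There is $\gamma>0$, depending only on $Z$ and $C$, with the following property. If $f\colon X\to Z$ does not stably meet $x-\operatorname{ri}C$, then for every $\varepsilon>0$ there is a map $g$ with*
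$$\|g-f\|\le\varepsilon,\qquad d(g(\xi),x-C)\ge\gamma\varepsilon\quad(\xi\in X).$$
*If $k=\infty$, such a map $g$ exists for every $f$ with compact domain.*

*Proof.* Let $k<\infty$. Choose $b\in\operatorname{ri}C$ and $r\in(0,1/4]$ with $\|b\|\le1/4$ and $b+2r\mathbb B_L\subset\operatorname{ri}C$. For $y\in L$ put $\rho(y)=\min\{r,d(y,L\setminus\operatorname{ri}C)\}$. On $Z\setminus\operatorname{ri}C$ define
$$\Phi(z)=z-b+\rho(Pz)\frac{Qz}{\|Qz\|},$$
where the last term is zero if $Qz=0$. At such points $\rho(Pz)=0$, so $\Phi$ is continuous. Moreover, $\|\Phi(z)-z\|\le1/2$.

Let $c\in C$. If $\rho(Pz)=r$, then $Qz\neq0$ and $\|Q(\Phi(z)-c)\|\ge r$. If $\rho(Pz)<r$, then $Pz$ is within $r$ of $L\setminus\operatorname{ri}C$, while $b+c+2r\mathbb B_L\subset\operatorname{ri}C$. In that case $\|P(\Phi(z)-c)\|\ge r$. Thus
$$d(\Phi(z),C)\ge\gamma:=r/(\|P\|+\|Q\|).$$
Now take a map $h$ that misses $\operatorname{ri}C$ and is within $\varepsilon/2$ of $x-f$, and put $g=x-\varepsilon\Phi(h/\varepsilon)$.

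Let $k=\infty$. Cover the image of $x-f(X)$ in $Z/L$ by finitely many balls of radius $\varepsilon/8$. By Riesz's theorem, the concentric balls of radius $\varepsilon/4$ do not cover the ball of radius $\varepsilon/2$ about zero. Choose $z\in\varepsilon\mathbb B$ whose class is not covered. Then $g=f+z$ works with $\gamma=1/8$. □

**Proposition 2.9.** *Let $0\le p\le\infty$.*

(a) *If $k<\infty$,* (H) *holds, and $A_n\to A$ with order $p$, then*
$$\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C_n)\subset E_p(A\mid C).$$

(b) *Let $e(C_n\cap\mathbb B,C)\to0$, and let $S\subset E_p(A\mid C)$ be separable. Then there are closed sets $A_n\to A$ with order $p$ such that $S\subset\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C_n)$. If $A$ is bounded, they can be chosen bounded and Hausdorff convergent to $A$.*

*Proof.* (a) A point $x$ of the upper limit lies in $A$. Suppose that a $p$-test stably meets $x-\operatorname{ri}C$. Apply Lemma 2.7 to its approximations, along a subsequence on which relatively efficient points $x_n$ tend to $x$. It shows that $A_n$ meets $x_n-\operatorname{ri}C_n$, a contradiction.

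(b) We may assume $S\neq\emptyset$. Let $S_0\subset S$ be countable and dense, and put $\eta_n=e(C_n\cap\mathbb B,C)$. Choose positive numbers $R_n\to\infty$ and $\varepsilon_n\to0$ with $2R_n\eta_n<\gamma\varepsilon_n$ and $S_0\cap R_n\mathbb B\ne\emptyset$. Choose $x_n\in S_0\cap R_n\mathbb B$ so that each point of $S_0$ occurs infinitely often. Set
$$A_n=\{x_n\}\cup\{z\in R_n\mathbb B: d(z,A)\le\varepsilon_n,\ d(z,x_n-C)\ge\gamma\varepsilon_n\}.$$
These sets are closed and bounded, and $e(A_n,A)\to0$.

Let $f$ be a $p$-test. As soon as $R_n\ge\|f\|+\varepsilon_n$, Lemma 2.8 gives a map into $A_n$ within $\varepsilon_n$ of $f$. This proves convergence with order $p$. For bounded $A$, one-point tests also give Hausdorff convergence.

Finally, if $z\in A_n$ and $x_n-z\in C_n$, then $d(z,x_n-C)\le2R_n\eta_n<\gamma\varepsilon_n$, so $z=x_n$. Thus $x_n\in\operatorname{ReMin}(A_n\mid C_n)$. The upper limit is closed and contains $S_0$, so it contains $S$. □

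To compute $E_p(A\mid C)$ for a set with no local regularity, we must pass from tests in $A$ to polyhedra near $A$.

**Lemma 2.10.** *Let $q<\infty$, $x\in E_q(A\mid C)$ and $\varepsilon>0$, and let $K\subset A$ be compact. There is $\delta\in(0,\varepsilon]$ such that every map from a finite complex of dimension at most $q$ into $(\operatorname{conv}K)\cap(K+\delta\mathbb B)$ is within $\varepsilon$ of a map missing $x-\operatorname{cl}C$.*

*Proof.* Otherwise there are counterexamples $v_j\colon N_j\to Z$ for numbers $\delta_j\to0$. Let $Y$ be the Stone–Čech compactification of the disjoint union of the $N_j$. This compactification preserves the covering dimension of normal spaces [6, Section 7.1], so $\dim Y\le q$. Since $\operatorname{cl}\operatorname{conv}K$ is compact, the maps $v_j$ extend to a single map $v\colon Y\to Z$.

The remainder $Y_0=Y\setminus\bigcup_jN_j$ is compact and lies in the closure of $\bigcup_{j\ge m}N_j$ for every $m$. Hence $v(Y_0)\subset K$, and $v|_{Y_0}$ is a $q$-test in $A$. Lemma 2.8 gives a map $g\colon Y_0\to Z$ that misses $x-\operatorname{cl}C$ and is within $\varepsilon/2$ of $v$.

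A Banach-valued map on a closed subset of a compact Hausdorff space extends to the whole space [15]. Extend $g$ to $Y$. The open set on which $\|g(\xi)-v(\xi)\|<\varepsilon$ and $g(\xi)\notin x-\operatorname{cl}C$ contains $Y_0$. Its complement is a compact subset of $\bigcup_jN_j$, so it meets only finitely many $N_j$. This contradicts the choice of the $v_j$. □

We use Hopf's extension theorem in the following form [5]. Let $k\ge1$, and let $(X_1,X_0)$ be a compact Hausdorff pair with $\dim X_1\le k$. If a map $(X_1,X_0)\to(D^k,S^{k-1})$ induces zero on $H^k$, then its restriction to $X_0$ extends to a map $X_1\to S^{k-1}$. Here $D^k$ is the closed $k$-ball. (For $k=1$ this is elementary: the restriction extends to a locally constant integer-valued function.)

**Proposition 2.11.** *If $p<k$ or $k=\infty$, then $E_p(A\mid C)=A$. If $k<\infty$, then*
$$E_k(A\mid C)=\operatorname{TMin}(A\mid C).$$
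*In particular, $\operatorname{TMin}(A\mid C)$ does not depend on $M$.*

*Proof.* For $k=\infty$ use Lemma 2.8. If $p<k<\infty$, take a nerve approximation of a $p$-test. The set $Qv(N)$ is nowhere dense in $M$, so arbitrarily small translates of $vu$ miss $x+L$. This proves the first assertion. For $k=0$ both sides of the second equal $\operatorname{ReMin}(A\mid C)$. Let $1\le k<\infty$.

*A linked point does not belong to $E_k(A\mid C)$.* Let $(K,K_0)$ be as in Definition 2.3, and suppose that $x\in E_k(A\mid C)$. Choose $\varepsilon>0$ with
$$K+2\varepsilon\mathbb B\subset\Omega_x,\qquad(K_0+3\varepsilon\mathbb B)\cap(x+L)=\emptyset.$$
Take $\delta$ from Lemma 2.10 with $q=k$. Take a nerve approximation $(N,u,v)$ of the inclusion $K\to A$, regarded as an $\infty$-test. Let $N_0$ be the union of the closed simplices meeting $u(K_0)$. Then $v(N_0)\subset K_0+2\delta\mathbb B$.

The maps $Q_x$ and $Q_xvu$ are linearly homotopic as maps $(K,K_0)\to(M,M\setminus\{0\})$. So $Q_xv$ pulls the generator back to a nonzero class in $H^k(N,N_0)$. Restriction to the pair of $k$-skeleta $(N^k,N_0^k)$ is injective on $H^k$, and the class remains nonzero there.

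On the other hand, Lemma 2.10 gives $g\colon N^k\to Z$ within $\varepsilon$ of $v$ and missing $x-\operatorname{cl}C$. Its image lies in $\Omega_x$, so $Q_xg$ has no zero and induces zero on relative cohomology. The linear homotopy from $v$ to $g$ keeps $N_0^k$ in $K_0+3\varepsilon\mathbb B$. Thus $Q_xv$ and $Q_xg$ are homotopic as maps of pairs, a contradiction.

*A point that is not linked belongs to $E_k(A\mid C)$.* Let $f\colon X\to A$ be a $k$-test and put $h=x-f$. Take any $b\in\operatorname{ri}C$ and $r>0$. Define
$$X'=\{Ph\in b+\operatorname{cl}C\},\quad X_1=X'\cap\{\|Qh\|\le r\},\quad X_0=X'\cap\{\|Qh\|=r\},$$
where the conditions are pointwise. The map $Qh\colon(X_1,X_0)\to(M,M\setminus\{0\})$ factors through $(f(X_1),f(X_0))$, a pair allowed in Definition 2.3. It therefore induces zero on $H^k$.

Let $\Sigma$ be the sphere of radius $r$ in $M$. The inclusion $(r\mathbb B_M,\Sigma)\subset(M,M\setminus\{0\})$ induces an isomorphism. By Hopf's theorem, $Qh|_{X_0}$ extends to $\varphi\colon X_1\to\Sigma$. Put $\psi=\varphi-Qh$ on $X_1$ and $\psi=0$ on $X'\cap\{\|Qh\|\ge r\}$. Extend $\psi$ to a map $X\to2r\mathbb B_M$.

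The map $h+\psi-b$ misses $\operatorname{ri}C$. Indeed, on $X'$ its $M$-component has norm at least $r$, and outside $X'$ its $L$-component is not in $\operatorname{cl}C$. Since $b$ and $r$ can be arbitrarily small, $f$ does not stably meet $x-\operatorname{ri}C$. □

We can now state the main result.

**Theorem 2.12.** *Let $C$ be a cone of finite codimension $k$ in a Banach space $Z$, and let $A\subset Z$ be nonempty and closed.*

(a) *If $A_n\to A$ with order $k$ and* (H) *holds, then*
$$\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C_n)\subset\operatorname{TMin}(A\mid C).\tag{2.5}$$

(b) *Let $e(C_n\cap\mathbb B,C)\to0$, for instance $C_n=C$. Every separable subset of $\operatorname{TMin}(A\mid C)$ lies in the left side of* (2.5) *for some closed sets $A_n\to A$ with order $k$. Thus equality is attained if, in addition, $A$ is separable and* (H) *holds.*

(c) *Let $k\ge1$ and $e(C_n\cap\mathbb B,C)\to0$. Every separable subset of $A$ lies in the left side of* (2.5) *for some closed sets $A_n\to A$ with order $k-1$.*

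(d) *If* (H) *fails, then* (2.5) *fails for some compact sets $A'_n\to A'$ with order $\infty$, where $\operatorname{TMin}(A'\mid C)=\operatorname{ReMin}(A'\mid C)$.*

*Proof.* Parts (a)–(c) follow from Propositions 2.9 and 2.11.

For (d), Lemma 2.5 gives $c$, $\varepsilon$ and $c_n$ satisfying (2.3) along a subsequence. Put $c_n=c$ for the other indices, and let
$$A'=\{0\}\cup(-c+\varepsilon\mathbb B_M),\qquad A'_n=\{0\}\cup(-c_n+\varepsilon\mathbb B_M).$$
Translating the disc shows that the convergence has order $\infty$. All points of the disc are relatively efficient in $A'$. The point $0$ is linked by Remark 2.4. Yet (2.3) gives $0\in\operatorname{ReMin}(A'_n\mid C_n)$ along the subsequence. □

**Corollary 2.13.** *Let $k<\infty$.*

(a) *The inclusion* (1.2) *holds for all $A_n\to A$ with order $k$ and all $(C_n)$ satisfying* (H) *if and only if every point of $A\setminus\operatorname{ReMin}(A\mid C)$ is linked.*

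(b) *In Theorem* 2.12(a), *suppose also that bounded subsets of $\bigcup_n\operatorname{ReMin}(A_n\mid C_n)$ are relatively compact. Then, for each nonempty bounded set $B$,*
$$\liminf_{n\to\infty}d(\operatorname{ReMin}(A_n\mid C_n),B)\ge d(\operatorname{TMin}(A\mid C),B),$$
*where $d$ is the infimum of the distances between points of the two sets.*

*Proof.* Part (a) follows from Theorem 2.12(a),(b). In (b), suppose that the left side is less than a real number $\alpha$. Along a subsequence there are $x_n\in\operatorname{ReMin}(A_n\mid C_n)$ with $d(x_n,B)<\alpha$. They have a cluster point $x$, which lies in $\operatorname{TMin}(A\mid C)$ and satisfies $d(x,B)\le\alpha$. □

*Remark 2.14.* Theorems 2.6 and 2.10 of [20] follow from the case $k=0$, whatever the codimension of $C$. Indeed, assume (1.1) and put $D=Z\setminus\operatorname{Limsup}(Z\setminus C_n)$. This is the set of points having a neighborhood contained in $C_n$ for all large $n$. It is open, convex and invariant under positive scalars, and it contains $\operatorname{ri}C$ but not $0$. Thus $C'=D\cup\{0\}$ is a cone of codimension zero, with interior $D$, for which (H) holds. Proposition 2.2 and Theorem 2.12 give
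$$\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C_n)\subset\operatorname{ReMin}(A\mid C')\subset\operatorname{ReMin}(A\mid C)$$
whenever $A_n\xrightarrow{K}A$. Corollary 2.13(b), applied to $C'$, gives [20, Theorem 2.10].

**Example 2.15.** Let $Z=\mathbb R^2$ and $C=\mathbb R_+\times\{0\}$, and let $A$ be the unit circle. Then $\operatorname{ReMin}(A\mid C)$ is the closed left semicircle, and all other points are linked by Remark 2.4(b). Hence (1.2) holds whenever $A_n=f_n(A)$, the maps $f_n$ tend uniformly to the identity, and $(1,0)\in\operatorname{Liminf}C_n$. The cones $C_n$ may be rays, in which case (1.1) fails.

In contrast, take finite sets $A_n\xrightarrow{K}A$ whose points have distinct second coordinates. Then $\operatorname{ReMin}(A_n\mid C)=A_n$, and the upper limit is the whole circle.

## 3. Upper limits under higher order and convex perturbations

By Proposition 2.9, for $k<\infty$ the set $E_p(A\mid C)$ is the exact bound under convergence of order $p$. We now decide when raising the order improves this bound. The notation $\pi_j(S^{k-1})=0$ means that every map $S^j\to S^{k-1}$ extends over $D^{j+1}$.

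**Theorem 3.1.** *Let $1\le k<\infty$ and $0\le q<p\le\infty$. The following are equivalent:*

(i) *$E_p(A\mid C)=E_q(A\mid C)$ for all $Z$, all $A$ and all cones $C$ of codimension $k$;*

(ii) *$\pi_j(S^{k-1})=0$ whenever $q\le j<p$.*

*Proof.* (ii) $\Rightarrow$ (i). Let $x\in E_q(A\mid C)$, let $f\colon X\to A$ be a $p$-test, and let $\varepsilon>0$. Take $\delta$ from Lemma 2.10 for $K=f(X)$, and a nerve approximation (2.1). On the $q$-skeleton, $v$ is within $\varepsilon$ of a map $g$ missing $x-\operatorname{cl}C$. Extend $g-v$ over $N$ with values in $\varepsilon\mathbb B$, and put $h=x-g$. On each simplex, $Ph$ and $Qh$ oscillate by at most $r=3\varepsilon(\|P\|+\|Q\|)$.

Let $N'$ be the subcomplex of closed simplices $\sigma$ with $Ph(\sigma)\subset\operatorname{ri}C$. Call a simplex of $N'$ *bad* if $Qh$ vanishes somewhere on it. A bad simplex has dimension $j+1$ with $q\le j<p$, and $Qh$ maps it into $r\mathbb B_M$.

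Put $\varphi=Qh$ on the simplices of $N'$ that are not bad. Extend $\varphi$ over the bad simplices, in order of increasing dimension, with values in $r\mathbb B_M\setminus\{0\}$. At each step the boundary is already mapped into this set, which is homotopy equivalent to $S^{k-1}$, so (ii) permits the extension. We obtain $\varphi\colon N'\to M\setminus\{0\}$ within $2r$ of $Qh$. Extend $\varphi-Qh$ to a map $\psi\colon N\to2r\mathbb B_M$.

Fix $b$, independently of $\varepsilon$, with $b+\mathbb B_L\subset\operatorname{ri}C$, and put $h'=h+\psi-rb$. Suppose that $h'(y)\in\operatorname{ri}C$. Then $Ph(y)+r\mathbb B_L\subset\operatorname{ri}C$, so $y\in N'$. But then $Qh'(y)=\varphi(y)\ne0$, which is impossible. Thus $x-h'u$ misses $x-\operatorname{ri}C$. Its distance from $f$ is at most $2\varepsilon+2r+r\|b\|$, which tends to zero with $\varepsilon$. Hence $x\in E_p(A\mid C)$.

(i) $\Rightarrow$ (ii). Suppose that $\alpha\colon S^{m-1}\to S^{k-1}$ does not extend over $D^m$, where $q<m\le p$. In the Euclidean space $\mathbb R^m\times\mathbb R\times\mathbb R^k$ put
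$$C=\{(y,t,0):|y|\le t\},\quad F(y)=\bigl(y,-2,|y|\alpha(y/|y|)\bigr),\quad A=\{0\}\cup F(D^m),$$
with $F(0)=(0,-2,0)$, and let $M$ be the last factor.

If $\|g-F\|<1/4$, then $-Pg$ maps into $\operatorname{ri}C$, and $Qg|_{S^{m-1}}$ is homotopic to $\alpha$ in $\mathbb R^k\setminus\{0\}$. Therefore $Qg$ has a zero. So $F$ stably meets $-\operatorname{ri}C$, and $0\notin E_p(A\mid C)$.

Now let $f$ be a $q$-test in $A$. On the clopen set where $f\ne0$ we have $f=Fw$ for a map $w$ into $D^m$. A nerve approximation of $w$ has nowhere dense image, because $q<m$. After a slight contraction and translation, it maps into $D^m\setminus\{0\}$. Since $F(0)$ is the only point of $A$ in $-\operatorname{ri}C$, the test $f$ does not stably meet $-\operatorname{ri}C$. Thus $0\in E_q(A\mid C)$, and (i) fails. □

*Remark 3.2.* For $k\le2$ we obtain $E_p(A\mid C)=\operatorname{TMin}(A\mid C)$ for all $p\ge k$, the case $k=0$ being immediate. For $k\ge3$, Serre's theorem [19] says that infinitely many groups $\pi_j(S^{k-1})$ are nonzero. Hence, for every finite $q$, there is a finite-dimensional example of codimension $k$ with $E_\infty(A\mid C)\ne E_q(A\mid C)$.

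When $k=\infty$, Propositions 2.9(b) and 2.11 show that even convergence of order $\infty$ excludes no point of $A$. For convex sets, a positive result survives under Attouch–Wets convergence. Recall that this means $e(A_n\cap\rho\mathbb B,A)\to0$ and $e(A\cap\rho\mathbb B,A_n)\to0$ for every $\rho>0$. Replacing $C$ by its closure does not change $\operatorname{ri}C$, so we take $C$ closed.

**Theorem 3.3.** *Let $A$ be closed and convex, let $C$ be a closed cone, and put $S=A\setminus\operatorname{int}(A+C)$.*

(a) *If $k<\infty$, then $\operatorname{TMin}(A\mid C)=S$. Hence $\operatorname{Limsup}\operatorname{ReMin}(A_n\mid C_n)\subset S$ whenever the $A_n$ are convex, $A_n\xrightarrow{K}A$, and* (H) *holds.*

(b) *For any $k\le\infty$, the same inclusion holds if the $A_n$ are closed and convex, $A_n\to A$ in the Attouch–Wets sense, and $e(C\cap\mathbb B,C_n)\to0$.*

(c) *For any $k\le\infty$, each $x\in S$ is a limit of points $x_n\in\operatorname{ReMin}(A_n\mid C)$, for some closed convex sets $A_n\to A$ in the Attouch–Wets sense.*

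*Proof.* (c) Choose $x_n\notin A+C$ with $x_n\to x$. Put
$$A_n=\operatorname{conv}\bigl(\{x_n\}\cup(A\cap(x+n\mathbb B))\bigr).$$
These sets are closed and converge as required. Suppose that $(1-t)x_n+ta=x_n-c$, with $a\in A$, $t\in[0,1]$ and $c\in\operatorname{ri}C$. Then $t>0$ and $x_n=a+c/t\in A+C$, a contradiction.

(a) Part (c), Proposition 2.2 and Theorem 2.12(a) give $S\subset\operatorname{TMin}(A\mid C)$.

Conversely, let $x\in A\cap\operatorname{int}(A+C)$. For small $b\in\operatorname{ri}C$ we have $x-b\in A+C$, so there is $y\in A\cap(x-\operatorname{ri}C)$. The convex set $Q(A)=Q(A+C)$ is a neighborhood of $Qx=Qy$ in $M$. Hence $A$ contains a $k$-simplex $\Delta$ that $Q$ maps bijectively onto a simplex with $Qx$ in its interior. For small $t>0$, the simplex $y+t(\Delta-y)$ has the same property and lies in $A\cap\Omega_x$. By Remark 2.4, $x$ is linked.

(b) We use the iteration from the proof of the convex open mapping theorem (cf. [18]). Suppose that, along a subsequence, $x_n\in\operatorname{ReMin}(A_n\mid C_n)$ tends to $x\in A\cap\operatorname{int}(A+C)$. Put
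$$T=((A-x)\cap\mathbb B)+(C\cap\mathbb B),\qquad T_n=((A_n-x_n)\cap2\mathbb B)+(\operatorname{cl}C_n\cap2\mathbb B).$$
The set $T$ is convex and absorbing. By Baire's theorem, $2r\mathbb B\subset\operatorname{cl}T$ for some $r>0$. Since $e(T,T_n)\to0$, we have $2r\mathbb B\subset T_n+r\mathbb B$ for large $n$.

By iteration, each point of $r\mathbb B$ has the form $\sum_{j\ge1}2^{-j}t_j$ with $t_j\in T_n$. Both summands of $T_n$ are closed, bounded and convex, so $r\mathbb B\subset T_n$. Take $c\in\operatorname{ri}C_n\cap r\mathbb B$ and write $-c=a-x_n+c'$, with $a\in A_n$ and $c'\in\operatorname{cl}C_n$. Then $x_n-a\in\operatorname{ri}C_n$, a contradiction. □

*Remark 3.4.* Consequently, (1.2) holds for all perturbations in (b), or for all those in (a) when $k<\infty$, if and only if
$$A\cap(A+\operatorname{ri}C)\subset\operatorname{int}(A+C).$$
This is automatic if $\operatorname{int}C\ne\emptyset$, the setting of weak efficiency. It also holds for every cone if the boundary of $A$ contains no segment. Indeed, if $x,x-c\in A$ with $c\in\operatorname{ri}C$, then the segment between them meets $\operatorname{int}A$, so $x\in\operatorname{int}A+C$.

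## 4. Lower and full convergence of relative Pareto efficient sets

Theorem 3.3 of [20] asserts lower convergence to the whole of $\operatorname{ReMin}(A\mid C)$ under domination and compactness assumptions. We cannot use it, for the following reason.

**Example 4.1.** Let $C=\mathbb R^2_+$ and $A=[0,1]\times\{0\}$, and let $A_n$ be the segment from $0$ to $(1,1/n)$. Then $\operatorname{ReMin}(A_n\mid C)=\{0\}$ and $A_n\subset\{0\}\cup\operatorname{ri}C$. All hypotheses of that theorem hold, but $\operatorname{ReMin}(A\mid C)=A$.

The valid statement concerns $\operatorname{Min}(A\mid C)$, and its proof is standard (cf. [13, 17]). We use the domination property: $K\subset\operatorname{Min}(K\mid C)+C$ if $K$ is compact and $C$ is closed and pointed [12].

**Lemma 4.2.** *Let $C$ be closed and pointed, and let $\operatorname{Limsup}C_n\subset C$. Let nonempty compact sets $A_n$ converge to a compact set $A$ in the Hausdorff sense. Then $\operatorname{cl}\operatorname{Min}(A\mid C)$ is contained in both $\operatorname{Liminf}\operatorname{ReMin}(A_n\mid C_n)$ and $\operatorname{Liminf}\operatorname{Min}(A_n\mid C)$.*

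*Proof.* Let $a\in\operatorname{Min}(A\mid C)$, and take $a_n\in A_n$ with $a_n\to a$. Choose a continuous linear functional that is positive on $\operatorname{ri}C_n$, and let $y_n$ minimize it on $A_n\cap(a_n-\operatorname{cl}C_n)$. Then $y_n\in\operatorname{ReMin}(A_n\mid C_n)$. Each subsequence of $(y_n)$ has a cluster point in $A\cap(a-C)=\{a\}$, so $y_n\to a$. For the second inclusion, choose instead $y_n\in\operatorname{Min}(A_n\mid C)\cap(a_n-C)$. Both lower limits are closed, which completes the proof. □

**Theorem 4.3.** *Let $\dim Z<\infty$, let $A$ be compact, and let $C$ be closed and pointed. The following are equivalent:*

(i) *$\operatorname{ReMin}(A_n\mid C_n)\xrightarrow{K}\operatorname{cl}\operatorname{ReMin}(A\mid C)$ whenever $C_n\xrightarrow{K}C$ and nonempty compact sets $A_n$ converge to $A$ both in the Hausdorff sense and with order $k$;*

(ii) *$\operatorname{TMin}(A\mid C)\subset\operatorname{cl}\operatorname{Min}(A\mid C)$.*

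*Proof.* We have $\operatorname{Min}\subset\operatorname{ReMin}\subset\operatorname{TMin}$. Under (ii) these sets have the same closure, so Theorem 2.12(a) and Lemma 4.2 give (i).

Assume (i). Propositions 2.9(b) and 2.11, with $C_n=C$, give $\operatorname{TMin}(A\mid C)\subset\operatorname{cl}\operatorname{ReMin}(A\mid C)$. Next, fix $b\in\operatorname{ri}C$ and put
$$A_n=A\cup(\operatorname{cl}\operatorname{Min}(A\mid C)-b/n).$$
This sequence is allowed in (i), since $A\subset A_n$. By the domination property, no point of $A$ is relatively efficient in $A_n$. Therefore (i) gives $\operatorname{cl}\operatorname{ReMin}(A\mid C)\subset\operatorname{cl}\operatorname{Min}(A\mid C)$, and (ii) follows. □

Finally, full convergence is typical when the objective is perturbed. We use Fort's theorem [7]: a lower semicontinuous multifunction from a Baire space to a metric space, with nonempty compact values, is upper semicontinuous at each point of a residual set. Its use for weakly efficient solutions goes back to Yu [22]. Lemmas 2.7 and 2.8 allow us to dispense with interior points of the cones.

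**Theorem 4.4.** *Let $X$ be a nonempty compact Hausdorff space, and let $C\subset Z$ be a closed pointed cone of finite codimension. For every $f$ in a residual subset of the Banach space of continuous maps $X\to Z$,*
$$\operatorname{ReMin}(f_n(X)\mid C_n)\xrightarrow{K}\operatorname{cl}\operatorname{ReMin}(f(X)\mid C)$$
*whenever the $f_n$ are continuous, $\|f_n-f\|\to0$,* (H) *holds, and $\operatorname{Limsup}C_n\subset C$.*

*Proof.* The multifunction $\Gamma(f)=\operatorname{cl}\operatorname{Min}(f(X)\mid C)$ has nonempty compact values and is lower semicontinuous by Lemma 4.2. By Fort's theorem, it suffices to consider a map $f$ at which $\Gamma$ is upper semicontinuous.

Let $x\in f(X)$, and suppose that $f$ does not stably meet $x-\operatorname{ri}C$. We claim that $x\in\Gamma(f)$. Given $\varepsilon>0$, take $g$ from Lemma 2.8 and put
$$\theta(\xi)=\min\{1,\|f(\xi)-x\|/\varepsilon\},\qquad g'=x+\theta\,(g-x).$$
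Since $g'-f=\theta(g-f)+(1-\theta)(x-f)$, we have $\|g'-f\|\le\varepsilon$. At points where $f(\xi)=x$ we have $g'(\xi)=x$. At all other points, $x-g'(\xi)=\theta(\xi)(x-g(\xi))\notin C$. Thus $x\in\Gamma(g')$. Letting $\varepsilon\to0$ and using upper semicontinuity proves the claim.

The claim applies to every point of $\operatorname{ReMin}(f(X)\mid C)$, so the closure of this set is $\Gamma(f)$. By Lemma 2.7, it also applies to every point of $\operatorname{Limsup}\operatorname{ReMin}(f_n(X)\mid C_n)$. Finally, Lemma 4.2 gives $\Gamma(f)\subset\operatorname{Liminf}\operatorname{ReMin}(f_n(X)\mid C_n)$. □
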